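# Sharp bounds on the number of doublings for relatively accurate finite horizon Gramians by Padé scaling and squaring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaling and squaring method of Stillfjord and Tronarp reproduces the rank of an $n\times n$ finite horizon Gramian after about $\log_2(n/q)$ doublings, where $q$ is the Padé degree. In this article, the number of doublings needed for relative accuracy in every direction is studied, in exact arithmetic. Let $q$ be fixed, and consider any controllable single-input pair whose spectral radius is at most a small multiple of $n$. It is shown that the method then needs at least $(2+1/q)\log_2 n-O(1)$ doublings. Even with the exact exponential, every initial factor of bounded rank needs $2\log_2 n-O(1)$. A new initial factor is constructed with which the Padé recursion needs only $(1+1/(2q))\log_2 n+O(1)$ doublings for a fixed tolerance, for all pairs of spectral radius at most $n$. Its error after $s$ doublings is $O(n^{2q+1}2^{-2qs})$. For the single-input pairs above, and for $Cn^{1+1/(2q)}\le 2^s\le e^{cn}$, no initial Gramian of any rank improves on this by more than a constant factor.

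## 1. Introduction

Let $A\in\mathbb C^{n\times n}$ have spectral radius $\rho(A)$, let $B\in\mathbb C^{n\times m}$, and consider the Gramian
$$G=\int_0^1e^{At}BB^*e^{A^*t}\,dt .$$
Put $N=2^s$ and $h=1/N$. A doubling method starts from an approximation $\widehat\Phi_0$ of $e^{hA}$ and an initial Gramian $\widehat G_0\succeq0$. It then performs $s$ steps of
$$\widehat\Phi_{k+1}=\widehat\Phi_k^2,\qquad \widehat G_{k+1}=\widehat G_k+\widehat\Phi_k\widehat G_k\widehat\Phi_k^*,$$
and returns
$$\widehat G=\sum_{j=0}^{N-1}\widehat\Phi_0^j\,\widehat G_0\,(\widehat\Phi_0^*)^j. \tag{1.1}$$
Stillfjord and Tronarp [12] carry out this recursion on Cholesky factors. They take $\widehat\Phi_0=r_q(hA)$, where $r_q$ is the diagonal Padé approximant of degree $q$, and
$$\widehat G_0=h\sum_{k=0}^{q}\frac{1}{2k+1}\,C_k(hA)BB^*C_k(hA)^*. \tag{1.2}$$
The rational functions $C_k$ are recalled in Section 2.1.

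### 1.1. Relative accuracy

A small normwise error in $G$ says little about its small eigenvalues or about the small rows of its Cholesky factor. For this reason the algorithm in [12] also enforces $N\ge(n-1)/q$, under which $\widehat G$ and $G$ are shown there to have the same range. The quantitative version of that property is measured by the Thompson metric,
$$d(\widehat G,G)=\inf\{\delta\ge0:\ e^{-\delta}G\preceq\widehat G\preceq e^{\delta}G\}.$$
It is finite exactly when the ranges agree, and it does not depend on the state coordinates. If $G\succ0$, then every eigenvalue, every Cholesky pivot and every minimal control energy $y^*G^{-1}y$ is reproduced within the factor $e^{d(\widehat G,G)}$.

The question considered here is how many doublings make $d$ small, and how much can be gained from better initial values.

### 1.2. Contribution

The first result is a construction. The term $k=q$ is removed from (1.2), and $B$ is multiplied by an explicit polynomial in $A$. The Padé approximant and the recursion are unchanged. For every pair $(A,B)$ and every integer $\nu\ge\max(n,\rho(A))$, this gives
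$$d(\widehat G,G)\le\nu\Big(\frac{C_0\nu}{qN}\Big)^{2q} \tag{1.3}$$
whenever the right-hand side is at most one (Theorem 3.4). The constant $C_0$ is absolute. Neither $\|A\|$ nor the conditioning of $G$ enters.

Three lower bounds are then proved. Each holds for *every* controllable single-input pair with $\rho(A)\le cn$. In this summary, the constants $c,C>0$ may depend on $q$.

1. **The initial Gramian (1.2).** Here $d\ge c\,(n^{2q+1}/N^q)^{1/(q+1)}-C$ (Theorem 4.2). At the rank-preserving scaling $N\approx n/q$, the Gramian is therefore wrong by a factor exponential in $n$ in some direction. A bounded error requires $N\ge cn^{2+1/q}$, which is the square of the order that suffices in (1.3).

2. **The exact exponential.** If $\widehat\Phi_0=e^{hA}$ and $\widehat G_0$ has rank at most $\ell$, then $d\ge cn^2/(\ell N)$ for $N\le cn^2/\ell^2$ (Theorem 4.4). With initial factors of bounded rank, the Padé approximant thus permits fewer doublings than the exponential itself.

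3. **Arbitrary initial Gramians.** If $\widehat\Phi_0=r_q(hA)$, $C\le N\le e^{cn}$ and also $\rho(A)\le cN$, then $d\ge c\min(1,n^{2q+1}/N^{2q})$ for every $\widehat G_0\succeq0$ (Theorem 4.5). Hence (1.3) is sharp for fixed $q$.

As in [12], the analysis concerns truncation errors. Rounding errors are not treated, and the constants have not been optimized.

The construction is described in Section 2 and analysed in Section 3. Section 4 contains the lower bounds, and Section 5 concludes.

### 1.3. Related work

**Gramians by doubling and quadrature.** The recursion appears in Van Loan [14]. The method of [12] combines it with the Legendre expansion of Moore [8] and is supported by a normwise backward error analysis. Normwise bounds for Krylov approximations are given by Koskela and Mena [7]. Bertram and Faßbender [1] showed that Gauss–Legendre methods preserve the Lyapunov equation of the Gramian and are equivalent to ADI iterations. Lemma 2.1 is a form of this known fact. The strong grading of the eigenvalues of $G$ on short horizons, which motivates a relative error measure, is analysed by Trélat and Zuazua [13].

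**Equispaced sampling.** For a nilpotent Jordan block, the exact exponential and $\widehat G_0=hBB^*$, the sum (1.1) is a discrete norm of polynomials on a uniform grid. Coppersmith and Rivlin [2] found the growth rate $\exp(cn^2/N)$ for polynomials bounded on such a grid, and Platte, Trefethen and Kuijlaars [9] drew consequences for numerical stability. Theorem 4.4 is an $L^2$ lower bound of this kind for arbitrary initial factors and more general spectra. Theorem 3.4 shows that the Padé recursion can avoid it.

**Tools.** Lemma 3.1 is a Turán-type inequality; see [3] for related estimates. The identity in Lemma 3.2 is a continuous Gohberg–Semencul formula [4] for a Bezoutian of entire functions [11]. The cutoff in Lemma 3.3 is the standard one from [6, Section 1.3], and Lemma 4.1 is a Carleman-type estimate. The versions needed are proved below.

## 2. Sketch of the modified algorithm

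For a function $K(z,w)=\sum K_{jk}z^jw^k$ that is analytic on a bidisc of radius larger than $\rho(A)$, write
$$K[A,B]=\sum_{j,k\ge0}K_{jk}A^jBB^*(A^*)^k .$$
The function $K$ is called a kernel of this matrix. For example, $G$ has the kernel $(e^{z+w}-1)/(z+w)$.

### 2.1. Removing the last Legendre coefficient

Let $P_k$ be the Legendre polynomials on $[0,1]$, with $P_k(1)=1$ and $\int_0^1P_k^2=1/(2k+1)$. The functions $C_k$ in (1.2) are real rational functions with the same denominator as $r_q$. By [8] and [12, Sections 2.2 and 3], the polynomial $x_z(t)=\sum_{k=0}^qC_k(z)P_k(t)$ satisfies
$$x_z'(t)=z\sum_{k=0}^{q-1}C_k(z)P_k(t),\qquad x_z(0)=1,\qquad x_z(1)=r_q(z).$$

**Lemma 2.1.** *It holds that*
$$\sum_{k=0}^{q-1}\frac{C_k(z)C_k(w)}{2k+1}=\frac{r_q(z)r_q(w)-1}{z+w}.$$

*Proof.* Integrate $(x_zx_w)'$ over $[0,1]$ and use orthogonality. ∎

For a real polynomial $\vartheta_0$, consider the initial values
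$$\widehat\Phi_0=r_q(hA),\qquad \widehat G_0=h\sum_{k=0}^{q-1}\frac{C_k(hA)\widetilde B\widetilde B^*C_k(hA)^*}{2k+1},\qquad \widetilde B=\vartheta_0(A)B. \tag{2.1}$$
This $\widehat G_0$ is given in factored form, so the Cholesky recursion of [12] applies. By Lemma 2.1 the sum (1.1) telescopes, and $\widehat G$ has the kernel
$$\widehat K(z,w)=\vartheta_0(z)\vartheta_0(w)\,\frac{R(z)R(w)-1}{z+w},\qquad R(z)=r_q(hz)^N. \tag{2.2}$$

**Lemma 2.2.** *For $|z|\le qN/4$ it holds that $R(z)=e^{z+g(z)}$, where $g$ is analytic and odd, has real Taylor coefficients, and satisfies*
$$|g(z)|\le|z|\Big(\frac{2|z|}{qN}\Big)^{2q}.$$

*Proof.* Write $r_q(z)=D_q(-z)/D_q(z)$ with $D_q(0)=1$. The leading coefficient of $D_q$ has modulus $q!/(2q)!\le q^{-q}$. All zeros of $D_q$ have modulus larger than $q/2$ [10], so $|D_q(\pm z)|\ge2^{-q}$ for $|z|\le q/4$.

The function $(r_q'/r_q-1)(z)\,D_q(z)D_q(-z)$ is a polynomial of degree $2q$ that vanishes to order $2q$ at the origin. It therefore equals $\pm(q!/(2q)!)^2z^{2q}$. Hence $|r_q'(z)/r_q(z)-1|\le(2|z|/q)^{2q}$ for $|z|\le q/4$. Integration and rescaling give the bound. Oddness follows from $r_q(z)r_q(-z)=1$. ∎

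### 2.2. The input filter

The polynomial $\vartheta_0$ is obtained from a Wiener–Hopf factorization of $e^g$ in a Joukowski variable. Fix an integer $\nu\ge\max(n,\rho(A))$ and put $\Lambda=M\nu$. Here $M\ge20$ is an absolute constant, chosen in the proof of Theorem 3.4. With the principal square root, let
$$\omega(z)=\frac{z+\sqrt{z^2+\Lambda^2}}{\Lambda},\qquad \Omega=\{\operatorname{Re}z<0\}\cup\{|z|<\Lambda/2\}.$$
Then $\omega(z)\omega(-z)=1$ and $z=\frac\Lambda2(\omega-1/\omega)$. Since $|\omega|<1$ in the left half-plane, it follows that
$$|\omega(z)|\le\min(2,\Lambda/|z|),\qquad z\in\Omega. \tag{2.3}$$
A standard Laplace transform of the Bessel function $J_1$ gives
$$\omega(z)=\int_0^\infty e^{zt}\,\frac{J_1(\Lambda t)}{t}\,dt,\qquad \operatorname{Re}z<0. \tag{2.4}$$
The number $m_0=\int_0^\infty|J_1(t)|t^{-1}dt$ is finite. Put $L=2\max(m_0,2)$ and assume that
$$L\Lambda\le\frac{qN}4,\qquad \delta:=L\Lambda\Big(\frac{2L\Lambda}{qN}\Big)^{2q}\le\frac1{14}. \tag{2.5}$$

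By Lemma 2.2, the function $\xi\mapsto g(\frac\Lambda2(\xi-1/\xi))$ is analytic and bounded by $\delta$ on $1/L\le|\xi|\le L$. It changes sign under $\xi\mapsto1/\xi$. Its Laurent series is thus $\sum_{k\ge1}a_k(\xi^k-\xi^{-k})$, with real coefficients satisfying $|a_k|\le\delta L^{-k}$. Define
$$\vartheta(z)=\exp\Big(-\sum_{k\ge1}a_k\,\omega(z)^k\Big),\qquad z\in\Omega .$$
For $|z|<\Lambda/2$ it follows that $\vartheta(-z)/\vartheta(z)=e^{g(z)}$, that is,
$$\vartheta(z)R(z)=e^z\vartheta(-z). \tag{2.6}$$

The modified method is (2.1), with $\vartheta_0$ the Taylor polynomial of $\vartheta$ of degree $\nu-1$ at the origin. Its coefficients depend only on $q$, $\nu$ and $N$. Given these coefficients, $\widetilde B$ costs $O(\nu n^2m)$ operations. For $m=O(1)$ and $\nu=O(n)$, this is the order of cost of one doubling.

## 3. Relative error analysis

In this section, the kernel (2.2) is compared with a kernel that has an exact representation on $L^2(0,1)$. The letter $C$ denotes absolute constants, which are independent of $M$ and may change from line to line.

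### 3.1. Two estimates for kernels

The first estimate shows that exponentially small changes of a kernel are harmless.

**Lemma 3.1.** *Let $K$ be analytic near the bidisc $|z|,|w|\le4\nu$ and bounded there by $\eta$. Then*
$$|v^*K[A,B]v|\le C^\nu\eta\;v^*Gv,\qquad v\in\mathbb C^n.$$

*Proof.* It suffices to treat one column $b$ of $B$. Put $f(t)=v^*e^{At}b$, so that $v^*Gv=\|f\|^2$ in $L^2(0,1)$. Let $\tau=1/(10\nu)$ and $V(z)=(e^{\tau z}-1)/(\tau z)$.

For $|x-1|\le1/4$, the point $z=\tau^{-1}\log x$ satisfies $|z|\le3\nu$ and $|V(z)|\ge1/2$. Thus $z^k/V(z)$ is an analytic function of $x$ on this disc, bounded by $2(3\nu)^k$. Let $\sum_{j<n}y_jx^j$ be its Hermite interpolant at the eigenvalues of $e^{\tau A}$, which lie in $|x-1|\le1/8$.

By Cauchy's formula, the divided difference of order $j$ has modulus at most $4\cdot8^j(3\nu)^k$. The moduli of the coefficients of the $j$th Newton basis polynomial sum to at most $3^j$. Hence $\sum_j|y_j|\le C^n(3\nu)^k$. Since $A^k=V(A)\sum_jy_je^{j\tau A}$ and $n\tau\le1$,
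$$|v^*A^kb|=\Big|\sum_{j<n}\frac{y_j}\tau\int_{j\tau}^{(j+1)\tau}f(t)\,dt\Big|\le C^\nu(3\nu)^k\|f\| .$$
Combining this with $|K_{jk}|\le\eta(4\nu)^{-j-k}$ proves the claim. ∎

**Lemma 3.2.** *Let $u\in L^1(0,1)$ be real with $\|u\|_1\le\eta\le1$. Put $\vartheta_1(z)=1+\int_0^1e^{zt}u(t)\,dt$ and*
$$K_1(z,w)=\frac{e^{z+w}\vartheta_1(-z)\vartheta_1(-w)-\vartheta_1(z)\vartheta_1(w)}{z+w}.$$
*Then $|v^*(K_1[A,B]-G)v|\le3\eta\,v^*Gv$ for all $v$.*

*Proof.* Define operators on $L^2(0,1)$ by
$$(S_1f)(t)=f(t)+\int_0^{1-t}u(\tau)f(t+\tau)\,d\tau,\qquad (S_2f)(t)=\int_t^1u(\tau)f(1+t-\tau)\,d\tau .$$
Let $e_z(t)=e^{zt}$. Differentiation gives
$$(S_1e_z)'=zS_1e_z-e^zu(1-t),\qquad (S_2e_z)'=zS_2e_z-e^zu(t).$$
At $t=0$ and $t=1$, the values of $S_1e_z$ are $\vartheta_1(z)$ and $e^z$. Those of $S_2e_z$ are $e^z(\vartheta_1(-z)-1)$ and $0$. Moreover,
$$\int_0^1\big[u(1-t)\,S_1e_z(t)-u(t)\,S_2e_z(t)\big]dt=e^z(\vartheta_1(-z)-1),$$
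because the two terms that are quadratic in $u$ both equal $e^z\iint_{t<\tau}u(t)u(\tau)e^{z(t-\tau)}\,dt\,d\tau$.

Let $I(t)=S_1e_z\,S_1e_w-S_2e_z\,S_2e_w$. Integrating $I'$ and inserting these relations yields
$$(z+w)\int_0^1I(t)\,dt=e^{z+w}\vartheta_1(-z)\vartheta_1(-w)-\vartheta_1(z)\vartheta_1(w).$$
Thus $K_1=\int_0^1I$. Since $u$ is real, it follows for each column $b$ of $B$ that
$$v^*K_1[A,b]v=\|S_1f\|^2-\|S_2f\|^2,\qquad f(t)=v^*e^{At}b .$$
Young's inequality gives $\|S_1f-f\|\le\eta\|f\|$ and $\|S_2f\|\le\eta\|f\|$. The last expression therefore lies between $(1-2\eta)\|f\|^2$ and $(1+\eta)^2\|f\|^2$. ∎

### 3.2. Controlling the error of the modified method

The filter $\vartheta$ is not of the form required in Lemma 3.2, but it is exponentially close to such a function.

**Lemma 3.3.** *Assume (2.5). There is a function $\vartheta_1$ as in Lemma 3.2, with $\eta=2\delta$, such that*
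$$|\vartheta(z)-\vartheta_0(z)|+|\vartheta(z)-\vartheta_1(z)|\le\delta\,(C/M)^\nu,\qquad |z|\le5\nu .$$

*Proof.* Since $L\ge4$, the exponent defining $\vartheta$ has modulus at most $\delta|\omega|/2\le1$ on $\Omega$. By (2.3),
$$|\vartheta(z)-1|\le\delta\min(2,\Lambda/|z|),\qquad z\in\Omega, \tag{3.1}$$
and $\vartheta$ extends continuously to $\partial\Omega$. Cauchy's estimates on $|z|=\Lambda/2$ give $|\vartheta-\vartheta_0|\le4\delta(10/M)^\nu$ for $|z|\le5\nu$.

By (2.4), the exponent is the Laplace transform of a real function of $L^1$ norm at most $\sum_k\delta(m_0/L)^k\le\delta$. Exponentiating in the convolution algebra gives
$$\vartheta(z)=1+\int_0^\infty e^{zt}u_\infty(t)\,dt\quad(\operatorname{Re}z\le0),\qquad \|u_\infty\|_1\le e^\delta-1\le2\delta .$$
Let $T$ be the mean of $\nu$ independent uniform random variables on $[0,1]$. Define $\vartheta_1$ by taking $u(t)=u_\infty(t)\Pr(T>t)$, which is supported in $[0,1]$.

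For $\operatorname{Re}z<0$, Fourier inversion of $t\mapsto e^{zt}\Pr(T\le t)$ gives
$$\vartheta(z)-\vartheta_1(z)=\frac1{2\pi i}\int_{i\mathbb R}(\vartheta(\zeta)-1)\,\frac{\mathbb E\,e^{(z-\zeta)T}}{\zeta-z}\,d\zeta,\qquad \mathbb E\,e^{\xi T}=\Big(\frac{e^{\xi/\nu}-1}{\xi/\nu}\Big)^{\nu}.$$
The contour may be deformed to $\partial\Omega$. The identity then holds for all $z\in\Omega$ by analytic continuation.

If $|z|\le5\nu$ and $\zeta\in\partial\Omega$, then $|\zeta-z|\ge|\zeta|/2\ge\Lambda/4$ and $\operatorname{Re}(z-\zeta)\le5\nu$. Hence $|\mathbb E\,e^{(z-\zeta)T}|\le(8e^5/M)^\nu$. By (3.1), the remaining factors contribute at most $2\delta\Lambda\int_{\partial\Omega}|\zeta|^{-2}|d\zeta|\le C\delta$. ∎

The three lemmas combine to give the upper bound.

**Theorem 3.4.** *There are absolute constants $M$ and $C_0$ with the following property. Let $(A,B)$ be any pair, let $q\ge1$, and let $\nu\ge\max(n,\rho(A))$ be an integer. If*
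$$\varepsilon:=\nu\Big(\frac{C_0\nu}{qN}\Big)^{2q}\le1,$$
*then the modified method is well defined and $d(\widehat G,G)\le\varepsilon$.*

*Proof.* Assume first that (2.5) holds. By Lemma 3.3 and (2.6), for $|z|\le5\nu$,
$$|\vartheta_0(z)-\vartheta_1(z)|+|\vartheta_0(z)R(z)-e^z\vartheta_1(-z)|\le\delta(C/M)^\nu .$$
All four functions compared here are bounded by $C^\nu$. Consequently,
$$|(z+w)(\widehat K-K_1)(z,w)|\le\delta(C/M)^\nu,\qquad |z|,|w|\le5\nu .$$
For $|z|\le4\nu$ and $|w|=5\nu$ it holds that $|z+w|\ge1$. The maximum principle in $w$ thus gives the same bound for $\widehat K-K_1$ on the bidisc of radius $4\nu$. Lemmas 3.1 and 3.2 now imply
$$|v^*(\widehat G-G)v|\le\big(6\delta+\delta(C/M)^\nu\big)\,v^*Gv .$$
Fix $M\ge\max(20,C)$. The factor on the right is then at most $7\delta\le1/2$, so $d(\widehat G,G)\le14\delta$.

Finally, take $C_0=28(LM)^2$. Then $14\delta\le\varepsilon$, and $\varepsilon\le1$ implies $C_0\nu\le qN$. Both conditions in (2.5) therefore follow from the hypothesis. ∎

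A tolerance $\varepsilon\le1$ is thus reached as soon as
$$s\ge\log_2\frac{\nu}{q}+\frac1{2q}\log_2\frac\nu\varepsilon+\log_2C_0 .$$
If $\rho(A)\le n$ and $\log_2(n/\varepsilon)\le q<n$, this exceeds the rank-preserving choice of [12] by at most an absolute constant.

## 4. Lower bounds

Throughout this section, $B=b$ is a single column, $(A,b)$ is controllable, and $d=d(\widehat G,G)$. The following consequence of controllability is used repeatedly. If $H$ is analytic near the spectrum and $H(A)b=0$, then $H$ vanishes at all $n$ eigenvalues, counted with algebraic multiplicity.

A function $r$ is said to have *order* $p\ge1$ if it is analytic at the origin and
$$\log r(z)=z+\alpha z^{p+1}+O(z^{p+2}),\qquad\alpha\ne0 .$$
The approximant $r_q$ has order $2q$. For $r$ of order $p$ and small $h|z|$, write
$$r(hz)^N=e^{z+g(z)},\qquad g(z)=h^pz^{p+1}\big(\alpha+O(h|z|)\big). \tag{4.1}$$

### 4.1. Propagation of smallness

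Put $c_0=1/120$.

**Lemma 4.1.** *Let $k\ge1$ be an integer. Let $H$ be analytic near $|z|\le k$ and have at least $k$ zeros in $|z|\le c_0k$, counted with multiplicity.*

*(a) It holds that $\max_{|z|\le c_0k}|H|\le e^{-4k}\max_{|z|=k}|H|$. The same is true when $H$ takes values in a Hilbert space.*

*(b) Let $Z\ge k$, and let $H$ be analytic near $|z|\le8Z$. Denote by $\Gamma$ the boundary of $\{|z|\le8Z,\ \operatorname{Re}z\ge0\}$, and put*
$$\|H\|_*=\int_\Gamma|H|\,|dz|+e^{-2k}\max_{|z|=k}|H| .$$
*If $|\zeta|=Z$ and $\operatorname{Re}\zeta\ge Z/4$, then*
$$|H(\zeta)|\le Z^{-1}e^{-c_0k^2/(8Z)}\|H\|_* .$$

*Proof.* For (a), divide $H$ by the monic polynomial with $k$ of its zeros in $|z|\le c_0k$ and apply the maximum principle. The claim follows from $2c_0/(1-c_0)<e^{-4}$.

For (b), apply Cauchy's formula to $H(z)e^{c_0k^2/z}$ on the half-annulus $\{c_0k<|z|<8Z,\ \operatorname{Re}z>0\}$. Its boundary has distance at least $Z/4$ from $\zeta$. The modulus of the exponential factor is:

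- equal to $1$ on the imaginary axis;
- at most $e^{c_0k^2/(8Z)}$ on the outer arc;
- at most $e^k$ on the inner arc;
- at least $e^{c_0k^2/(4Z)}$ at $\zeta$.

By (a), the integral of $e^k|H|$ over the inner arc is at most $\pi c_0ke^{-3k}\max_{|z|=k}|H|$. Since $\pi c_0k\le e^k$, the bound follows. ∎

For $u\in L^2(0,2)$ and $U(z)=\int_0^2e^{-zt}u(t)\,dt$, the Cauchy–Schwarz inequality gives $|U(z)|\le e^{2k}\|u\|_2$ on $|z|=k$. It also gives $|U(z)|\le\|u\|_2(2\operatorname{Re}z)^{-1/2}$ for $\operatorname{Re}z>0$. Together with Plancherel's theorem on the imaginary axis, these bounds yield
$$\|U\|_*\le C\sqrt Z\,\|u\|_2 \tag{4.2}$$
with an absolute constant $C$.

### 4.2. Initial Gramians given by a fixed formula

Consider initial values of the form
$$\widehat\Phi_0=r(hA),\qquad \widehat G_0=h\sum_{j=0}^{\ell-1}\psi_j(hA)bb^*\psi_j(hA)^*, \tag{4.3}$$
where $r$ has order $p$, the functions $\psi_j$ are analytic at the origin, and $\psi_0(0)\ne0$. This class contains (1.2), quadrature rules with positive weights, and (2.1) without the filter. If $\ell N<n$, then $\widehat G$ is singular and $d=\infty$.

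**Theorem 4.2.** *There are $c,C>0$, depending only on $r$, $\ell$ and the functions $\psi_j$, such that if $\ell N\ge n$ and $\rho(A)\le cn$, then (4.3) gives*
$$d\ge c\Big(\frac{n^{2p+2}}{N^p}\Big)^{1/(p+2)}-C .$$

*Proof.* Fix $\gamma>0$ such that $2|\alpha|8^{p+1}\gamma\le c_0/8$. For a small constant $\beta\in(0,1)$, put
$$k=\lfloor\beta n\rfloor,\qquad Z=(\gamma k^2N^p)^{1/(p+2)},\qquad \Theta=k^2/Z,$$
so that $h^pZ^{p+1}=\gamma\Theta$. It may be assumed that $\beta n\ge2$, since bounded $n$ is covered by enlarging $C$. It suffices to prove $d\ge c\Theta-C$.

Since $k/N\le\beta\ell$, a sufficiently small $\beta$ ensures that $Z\ge k$ and that $hZ$ is as small as required below. A sufficiently small $c$ then ensures $\rho(A)\le c_0k$. By (4.1),
$$|g(z)|\le c_0\Theta/8,\qquad|z|\le8Z. \tag{4.4}$$

Let $j_0=\lfloor N/(100Z)\rfloor\ge1$ and
$$F(z)=\sqrt{h/j_0}\;\psi_0(hz)\sum_{j=1}^{j_0}r(hz)^{N-j}.$$
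For $|z|\le8Z$ and $j\le j_0$, it holds that $|r(hz)^{-j}-1|\le1/2$. Moreover, $hj_0$ is comparable to $1/Z$. Hence
$$C^{-1}e^{\operatorname{Re}g(z)}\le\sqrt Z\,|e^{-z}F(z)|\le Ce^{\operatorname{Re}g(z)},\qquad|z|\le8Z. \tag{4.5}$$

Assume $d<\infty$. The Cauchy–Schwarz inequality and (1.1) give
$$|v^*F(A)b|^2\le v^*\widehat Gv\le e^d\int_0^1|v^*e^{At}b|^2dt$$
for every $v$. By the Riesz representation theorem, $F(A)b=\int_0^1e^{A(1-t)}b\,u(t)\,dt$ for some $u$ with $\|u\|_2\le e^{d/2}$.

Put $U(z)=\int_0^1e^{-zt}u(t)\,dt$ and $H(z)=e^{-z}F(z)-U(z)$. Then $H(A)b=0$, so Lemma 4.1 applies. By (4.2), (4.4) and (4.5),
$$\|H\|_*\le C\sqrt Z\,\big(e^{c_0\Theta/8}+e^{d/2}\big).$$
On the arc $|\zeta|=Z$, $\operatorname{Re}\zeta\ge Z/4$, both $|H(\zeta)|$ and $|U(\zeta)|$ are therefore at most $CZ^{-1/2}e^{d/2}$. By (4.5), $\operatorname{Re}g(\zeta)\le d/2+C$ on this arc.

Along the arc, the argument of $\zeta^{p+1}$ covers an interval longer than $4\pi/3$. Some $\zeta$ on it thus satisfies $\operatorname{Re}(\alpha\zeta^{p+1})\ge|\alpha|Z^{p+1}/2$. At that point, (4.1) gives $\operatorname{Re}g(\zeta)\ge|\alpha|\gamma\Theta/4$, which completes the proof. ∎

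For $n>10$, the algorithm in [12, Section 6] takes $q=13$ and
$$s=\Big\lceil\log_2\max\Big(\frac{\|A\|}{\eta_{13}},\frac{n-1}{13}\Big)\Big\rceil,\qquad\eta_{13}\approx1.5 .$$
When $\|A\|\le cn$, this means $N=O(n)$. Theorem 4.2 with $p=2q$ therefore has the following consequence.

**Corollary 4.3.** *For fixed $q$ and $\rho(A)\le cn$, the method (1.2) attains $d\le1$ only if $s\ge(2+1/q)\log_2n-C$, where $c,C>0$ depend on $q$. With the parameters selected in [12], it gives $d\ge cn-C$ whenever $\|A\|\le cn$.*

The second statement applies, in particular, to the chain of integrators in Experiment 0 of [12]. It does not conflict with the normwise accuracy observed there.

### 4.3. The exact exponential

Theorem 4.2 relies on the error in $\widehat\Phi_0$. If that error is removed, the rank of the initial Gramian becomes an obstruction.

**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property. Let $\rho(A)\le c_0n$, let $\widehat\Phi_0=e^{hA}$, and let $\widehat G_0\succeq0$ be any matrix of rank at most $\ell$, where $\ell\ge1$. If $N\le cn^2/\ell^2$, then*
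$$d\ge\frac{cn^2}{\ell N}.$$

*Proof.* Write $\widehat G_0=YY^*$, where $Y$ has $\ell$ columns. It may be assumed that $\sigma:=\ell N\ge n$, since otherwise $d=\infty$. Put
$$j_0=\Big\lfloor\frac{c_0n^2}{64\,\ell^2N}\Big\rfloor,\qquad J=j_0\ell,\qquad t_0=j_0h .$$
Then $t_0\le1$ and $\sigma t_0=J$. By choosing $c$ small, $j_0$ can be made larger than any given absolute constant. Define
$$\zeta_j=\sigma+2\pi i\,(j-J/2)/t_0,\qquad j=0,\dots,J,$$
so that $\sigma\le|\zeta_j|\le4\sigma$.

Let $\Pi$ be the orthogonal projection in $L^2(0,2)$ onto $E=\{t\mapsto v^*e^{At}b:\ v\in\mathbb C^n\}$. If $\bar u\perp E$, then $U(z)=\int_0^2e^{-zt}u(t)\,dt$ satisfies $U(-A)b=0$. Lemma 4.1(b) with $k=n$, together with (4.2) and duality, gives
$$\|e^{-\zeta_jt}-\Pi e^{-\zeta_jt}\|_{L^2(0,2)}\le C\sigma^{-1/2}e^{-c_0n^2/(32\sigma)}\le C\sigma^{-1/2}e^{-2J}. \tag{4.6}$$

Let $\varphi(t)=\sum_{j=0}^Jy_je^{-\zeta_jt}$ and $f=\Pi\varphi=v^*e^{At}b$. The row $v^*$ depends linearly on $y$. The conditions
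$$v^*e^{jhA}Y=0,\qquad0\le j<j_0, \tag{4.7}$$
are $J$ homogeneous equations in $J+1$ unknowns. Choose a solution with $\|\varphi\|_{L^2(0,t_0)}=1$.

The functions $e^{(\sigma-\zeta_j)t}$ are orthogonal on $(0,t_0)$, so $\sqrt{t_0}\,\|y\|_2\le e^J$. By (4.6),
$$\|f-\varphi\|_{L^2(0,2)}\le C\sqrt{\frac{J+1}{\sigma t_0}}\,e^{-J}\le Ce^{-J}.$$
Furthermore, $|\varphi(t+t_0)|=e^{-J}|\varphi(t)|$. It follows that
$$\|f\|_{L^2(0,1)}\ge1-Ce^{-J},\qquad\|f\|_{L^2(t_0,1+t_0)}\le Ce^{-J}.$$

Put $v_1^*=v^*e^{t_0A}$. By (4.7), every nonzero term of $v^*\widehat Gv$ in (1.1) also occurs in $v_1^*\widehat Gv_1$. Therefore
$$e^{-d}\|f\|^2_{L^2(0,1)}\le v^*\widehat Gv\le v_1^*\widehat Gv_1\le e^d\|f\|^2_{L^2(t_0,1+t_0)} .$$
For large $J$ this gives $d\ge J-C\ge J/2\ge c_0n^2/(256\,\ell N)$. ∎

### 4.4. Arbitrary initial Gramians

It remains to show that the filter of Section 2.2 cannot be improved. In the next theorem, $\widehat G_0$ may have full rank and may depend on $A$, $b$ and $N$ in any way. Some lower restriction on $N$ is then necessary, since $N=1$ and $\widehat G_0=G$ give no error.

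**Theorem 4.5.** *Let $r$ have order $p$. There is $c>0$, depending only on $r$, with the following property. If $1/c\le N\le e^{cn}$, $\rho(A)\le c\min(n,N)$ and $\widehat\Phi_0=r(hA)$, then every $\widehat G_0\succeq0$ gives*
$$d\ge c\min\Big(1,\frac{n^{p+1}}{N^p}\Big).$$

*Proof.* The idea is that an accurate initial Gramian defines a sum of squared moduli of analytic functions whose rescaled limit has a crease along the imaginary axis. Positivity of its iterated Laplacians rules this out.

Put $\mu=\min(1,n^{p+1}/N^p)$. Choose $c_1>0$ such that $\log r$ is analytic near $|z|\le c_1$ and $|\log r(z)|\le3|z|/2$ there. Put $k=\min(n,\lfloor c_1N\rfloor)$. If the theorem is false, there is a sequence of instances along which
$$N\to\infty,\qquad\log N=o(k),\qquad\rho(A)=o(k),\qquad d=o(\mu).$$
All limits below refer to this sequence. After a change of state coordinates, $G=\mathrm I$. Write $\widehat G_0=YY^*$.

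*Step 1: a scalar consequence of accuracy.* The entries of $e^{At}b$ are orthonormal in $L^2(0,1)$. Define the entire row vector
$$\kappa(z)=\int_0^1e^{zt}b^*e^{A^*t}\,dt .$$
The function $t\mapsto\kappa(z)e^{At}b$ is the projection of $e_z(t)=e^{zt}$ onto the span of these entries. In particular, $\|\kappa(z)\|\le\|e_z\|\le e^{|z|}$.

For any vector $y$, the function $F(z)=\kappa(z)y$ satisfies $F(A)b=Gy=y$. The two vector-valued functions
$$H_1(z)=\kappa(z)e^{At}b-e_z\in L^2(0,1),\qquad H_2(z)=\Big(\kappa(z)\widehat\Phi_0^jY-r(hz)^j\kappa(z)Y\Big)_{0\le j<N}$$
therefore vanish at the eigenvalues of $A$, with multiplicity.

Eventually $d\le1$, and then $\widehat G_0\preceq\widehat G\preceq e\,\mathrm I$. On $|z|=k$ this gives $\|H_1\|\le e^k$ and $\|H_2\|\le4\sqrt N e^{5k/2}$. By Lemma 4.1(a), both functions are $O(e^{-k})$ on $|z|\le c_0k$. On that disc, $\|e_z\|\ge e^{-c_0k}$. Since $\kappa\widehat G\kappa^*=(1+O(d))\|\kappa\|^2$, it follows that
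$$\|\kappa(z)Y\|^2\sum_{j<N}|r(hz)|^{2j}=\|e_z\|^2\big(1+O(d+e^{-k/2})\big),\qquad|z|\le c_0k .$$

Let $\Psi(x)=\log\int_0^1e^{2xt}dt$. Its derivative lies in $(0,2)$, with limits $0$ at $-\infty$ and $2$ at $+\infty$. Put $x=\operatorname{Re}z$ and $\tilde x=x+\operatorname{Re}g(z)$, so that $|r(hz)|=e^{h\tilde x}$. Summing the geometric series gives
$$W(z):=N\|\kappa(z)Y\|^2=e^{\Psi(x)-\Psi(\tilde x)}\,e^{\Psi(h\tilde x)}\big(1+O(d+e^{-k/2})\big). \tag{4.8}$$

*Step 2: rescaling.* The quantity $\eta=d+e^{-k/2}+N^{-p}$ is $o(\mu)$. Put
$$a=\sqrt{\mu\eta},\qquad\varrho=(aN^p)^{1/(p+1)}.$$
Then $\eta=o(a)$ and $a=o(\mu)$. Hence $a\to0$, $\varrho\to\infty$ and $\varrho=o(k)$.

Set $z=\varrho\xi$ with $|\xi|<1$. By (4.1), $g(z)=a(\alpha\xi^{p+1}+o(1))$ uniformly. By the mean value theorem, $(\Psi(x)-\Psi(\tilde x))/a$ is uniformly bounded and converges, off the imaginary axis, to
$$V(\xi)=\begin{cases}-2\operatorname{Re}(\alpha\xi^{p+1}),&\operatorname{Re}\xi>0,\\ 0,&\operatorname{Re}\xi<0.\end{cases}$$
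Since $(h\varrho)^{p+1}=ha$, Taylor's formula gives
$$e^{\Psi(h\tilde x)}=Q(\xi)+O(ha),\qquad Q(\xi)=\sum_{j=0}^p\frac{(2h\varrho\operatorname{Re}\xi)^j}{(j+1)!},$$
and $Q\to1$ uniformly. It now follows from (4.8) that
$$\frac{W(\varrho\xi)-Q(\xi)}{a}\longrightarrow V(\xi) \tag{4.9}$$
boundedly and almost everywhere on the unit disc.

*Step 3: positivity.* Let $\Delta$ be the planar Laplacian. Then $\Delta^{p+1}Q=0$. Since $\kappa$ is analytic,
$$\Delta^{p+1}W=4^{p+1}N\,\|\kappa^{(p+1)}Y\|^2\ge0 .$$
By (4.9), $\Delta^{p+1}V$ is a nonnegative distribution, and thus a locally finite measure.

The fundamental solution of $\Delta^{p+1}$ is a multiple of $|\xi|^{2p}\log|\xi|$, which is continuously differentiable because $p\ge1$. Locally, $V$ is the convolution of this function with a compactly supported finite measure, plus a smooth solution of the homogeneous equation. Hence $V$ agrees almost everywhere with a $C^1$ function.

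However, $|\nabla V|=2(p+1)|\alpha||\xi|^p$ in the right half-disc, while $\nabla V=0$ in the left half-disc. This is a contradiction at $\xi=i/2$. ∎

Theorem 3.4 with $\nu=n$ and Theorem 4.5 with $p=2q$ together determine the best attainable error.

**Corollary 4.6.** *For each $q$ there are $c,C>0$ such that the following holds. Let $(A,b)$ be controllable with $\rho(A)\le cn$, let $\widehat\Phi_0=r_q(hA)$, and let $Cn^{1+1/(2q)}\le N\le e^{cn}$. Then*
$$c\,\frac{n^{2q+1}}{N^{2q}}\le\inf_{\widehat G_0\succeq0}d(\widehat G,G)\le C\,\frac{n^{2q+1}}{N^{2q}} .$$
*The upper bound is achieved by the initial Gramian (2.1), which has rank at most $q$.*

A rational function whose numerator and denominator have degree at most $q$ cannot have order above $2q$. By Theorem 4.5, no other fixed approximant of that degree gives a better rate.

## 5. Conclusions

Preserving the rank of a finite horizon Gramian and approximating it to relative accuracy require very different scalings in the method of [12]. For controllable single-input pairs with $\rho(A)\le cn$, relative accuracy takes at least $(2+1/q)\log_2n-O(1)$ doublings. Removing one block of the initial factor and filtering the input halves this number. Within the range of Corollary 4.6, no initial Gramian does better by more than a constant factor in the error.

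The approximation of $e^A$ remains the conventional one, and $s$ may always be increased to meet the criterion of Higham [5] for it. A practical implementation would also need realistic values of $M$ and $C_0$ and a rounding error analysis of the filter. Neither is provided here.
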